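# Sample-and-Refine: The Communication Cost of Exact Benjamini–Hochberg Testing in Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, how many bits a network must exchange to make exactly the rejections of the pooled Benjamini–Hochberg (BH) procedure. Suppose each of $N\ge2$ nodes holds $n$ p-values, a fixed fraction are independent uniform nulls, and the rest are arbitrary. The optimal cost per node is of order $n$ with one round, $n^{2/3}$ with two rounds, and $n^{1/2}$ with three rounds. Further rounds do not help. The savings come from the independence of the nulls: under positive dependence the cost is of order $n$ for any number of rounds. On any connected graph with $m$ p-values, three batches of about $\sqrt m$ samples of the empirical CDF recover the BH threshold without error.

## I. Introduction

When p-values are spread over a network, the usual benchmark for false discovery rate (FDR) control is the BH procedure [1], [2] applied to the pooled data. The sample-and-forward method of Pournaderi and Xiang [3] approximates it from $M$ samples of each node's empirical CDF. They bound the asymptotic power loss under a mixture model, and observe that a sufficiently large, data-dependent $M$ gives the BH threshold exactly. We ask what exactness costs if the center may inspect the samples and then request more, and how many such requests are useful.

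The exact methods known to us have a cost that is at least linear in the number $m$ of p-values in the worst case. Quantized QuTE [4] sends an $\mathcal O(\log m)$-bit rank for each p-value, and the broadcast schemes of [5], [6] use up to one bit for each. Cheaper methods have other goals. Proportion matching [7] attains the pooled performance asymptotically under a mixture model. The interval procedures of [8] control the FDR in finite samples with $\mathcal O((N+\sqrt m)\log m)$ bits, but do not reproduce BH. Quantization under family-wise error control is studied in [9].

We propose *sample-and-refine*, which reproduces BH at sublinear cost with no assumption on the values of the non-null p-values. We also prove matching lower bounds for arbitrary protocols. With a fixed fraction of nulls, the optimal costs up to logarithmic factors are as follows.

| Rounds | 1 | 2 | 3 or more |
|---|---|---|---|
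| Total bits | $m$ | $N^{1/3}m^{2/3}$ | $\sqrt{Nm}$ |

Several ingredients are borrowed. The CDF summaries are of the kind developed for distributed quantiles [10], [11]. Treating the nulls as noise added to a worst-case input follows smoothed analysis [12], and Lemma 1 resembles the count of near-optimal points of Brownian motion in [13], but allows an arbitrary drift. The lower bounds combine the hard distributions for disjointness [14], biased-coordinate detection [15], [16], and indexing [17].

## II. Multiple Testing and the Communication Model

Fix $\alpha\in(0,1)$ and write $[m]=\{1,\dots,m\}$. As in [4], the *rank* of a p-value $P$ is $\lceil mP/\alpha\rceil\vee1$. Let $C_i(k)$ count the p-values of rank at most $k$ at node $i$. Up to normalization, this is a sample of its empirical CDF. Put
$$C(k)=\sum_iC_i(k),\qquad X(k)=C(k)-k,\qquad R=\max\{0\le k\le m:X(k)\ge0\}.$$
BH rejects the p-values of rank at most $R$. Since $C$ is non-decreasing,
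$$X(k')\ge X(k)-(k'-k)\quad\text{for }k'\ge k.\tag{1}$$

**Assumption 1.** There are at least $m_0$ null p-values. They are independent, uniform on $[0,1]$, and independent of the non-nulls.

We condition on all but $m_0$ null p-values, so the others are arbitrary constants. Let $\rho=\alpha m_0/m$, the expected number of these nulls at each rank. The numbers $m$ and $m_0$ are known, although $m_0$ affects only the cost of our algorithms.

A star network has a center and $N$ nodes, with $2\le N\le m$. In each *round* the center sends queries, and the queried nodes reply simultaneously with self-delimiting messages. Every node sends at least one bit in the first round. After the last round the center announces a threshold. The protocol *succeeds* if this threshold gives the BH rejection set. Its *cost* is the expected total number of bits, maximized over the non-null values. Our upper bounds count traffic in both directions. Our lower bounds count only replies, and allow shared randomness and free access to all messages from earlier rounds.

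Throughout, $m$ is large and $L=\lceil\log^2m\rceil$. The symbols $\tilde{\mathcal O},\tilde\Omega,\tilde\Theta$ hide powers of $L$, uniformly in $N$ and $m_0$. Constants may depend on $\alpha$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $e^{-\Omega(L)}$. Polynomially many such events hold simultaneously w.o.p.

## III. Sample-and-Refine for Star Networks

For $s\ge0$, an *$s$-sketch* of an interval $[a,b]$ of ranks is formed as follows. Let $q=1\vee\lfloor s/\sqrt{NL}\rfloor$. Node $i$ sends $C_i(a)$ and every $q$th of its sorted ranks in $(a,b]$, starting from a fresh uniform offset in $[q]$. The center estimates $C(k)$ by $C(a)$ plus $q$ times the number of received ranks that are at most $k$.

If $q=1$, the sketch is exact. Otherwise each node contributes an independent centered error lying in an interval of length $q$. By Hoeffding's inequality, w.o.p. the sketch is *accurate*, meaning that its error is at most $s$ throughout $[a,b]$. Including the query, it costs
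$$\tilde{\mathcal O}\Big(N+\big(b-a+X(b)-X(a)\big)\min\{1,\sqrt N/s\}\Big)\ \text{bits}.\tag{2}$$

Each $s$-sketch covering $k$ gives an interval of radius $s$ for $X(k)$. The center intersects these intervals to get bounds $\underline X(k)$ and $\overline X(k)$. A rank $k$ is *undecided* if $\overline X(k)\ge0$ and $\underline X(k')<0$ for all $k'\ge k$. When the sketches are accurate, an undecided rank covered by an $s$-sketch satisfies $|X(k)|\le2s$.

### A. The Algorithm

Assume $m_0\ge N$, and set $p=\sqrt{N/m_0}$. Let $c$, $\bar s$ and $\theta$ be the smallest powers of two that are at least $N$, $\sqrt{m_0}$ and $64L/\rho$, respectively. For each *scale* $s\in\{1,2,4,\dots,\bar s\}$, divide $[m]$ into consecutive

- *cells* of length $c$,
- *$s$-pieces* of length $c\vee s$,
- *$s$-windows* of length $c\vee\theta s^2$.

The last interval of each partition may be shorter. The partitions are nested, and there is a single $\bar s$-window. The *hull* of a set is the smallest interval containing it.

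1. **Sample.** Request an $\bar s$-sketch of $[m]$. Also choose each cell independently with probability $p$, and request an exact sketch of each chosen cell. Let $A$ be the union of the chosen cells, and let $\kappa$ be the largest $k\in A\cup\{0\}$ with $X(k)\ge0$.
2. **Refine.** *Mark* an $s$-window if it contains some $k\in A$ with $k>\kappa$ and $X(k)\ge-8s$. Always mark the $\bar s$-window. In each marked $s$-window, request an $s$-sketch of the hull of the undecided ranks.
3. **Resolve.** Let $s(k)$ be the smallest scale at which the window containing $k$ is marked. In each $s$-piece, request an exact sketch of the hull of the ranks that are still undecided and have $s(k)=s$.
4. **Reject.** Announce $\alpha\hat R/m$, where $\hat R$ is the largest $k$ with $\underline X(k)\ge0$, or $0$ if there is none.

Steps 2 and 3 treat all scales at once, so the algorithm takes three rounds. If a window is marked, so is every window of larger scale that contains it.

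The *two-round version* first requests an $s$-sketch of $[m]$ with $s=\lceil(m_0\sqrt N)^{1/3}\rceil$. It then divides $[m]$ into intervals of length $\ell=\lceil4Ls^2/\rho\rceil$, requests an exact sketch of the hull of the undecided ranks in each, and performs step 4.

### B. FDR Control

**Proposition 1.** For every fixed vector of p-values, both versions return $\hat R=R$ w.o.p. Hence their FDR is at most $\alpha+e^{-\Omega(L)}$ whenever BH controls the FDR at level $\alpha$, in particular under positive regression dependence (PRDS) [2].

*Proof.* All sketches are accurate w.o.p., and then $\hat R\le R$. If $\hat R<R$, the rank $R$ would be undecided at the end. This is impossible, because the last round evaluates $X$ exactly at every rank that was still undecided. ∎

### C. Communication Analysis

The first lemma shows that $X$, read from right to left, can come close to zero in only a few places before it clearly crosses. Its proof is in Appendix A.

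**Lemma 1.** Suppose Assumption 1 holds. Fix $A\subseteq[m]$ and integers $s\ge1$ and $\ell\ge Ls^2/\rho$. Let $k_A$ be the largest $k\in A$ with $X(k)\ge s$, or $0$ if there is none. Then w.o.p. the set $\{k\in A:k>k_A,\ X(k)\ge-s\}$ meets at most $3L$ of the intervals $((j-1)\ell,j\ell]$.

The next lemma explains why a single refinement suffices. A large set on which $X$ is close to zero is hit by the random cells, and is then sketched at a finer scale. What remains is small enough to be sent in full.

**Lemma 2.** Suppose Assumption 1 holds with $m_0\ge1$. For any power of two $c$ and any $p\in(0,1]$, the following hold w.o.p. at every scale $s$.

(a) At most $3L$ of the $s$-windows are marked.

(b) The number of $s$-pieces containing a rank $k>\kappa$ with $s(k)=s$ and $X(k)\ge-2s$ is
$$\tilde{\mathcal O}\left(\frac{c/p+s+1/\rho}{c\vee s}\right).$$

*Proof.* For (a), condition on $A$ and apply Lemma 1 with $8s$ in place of $s$, noting that $\kappa\ge k_A$. For $s=1$, (b) follows from (a).

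Let $s\ge2$. Each piece counted in (b) lies in an unmarked $(s/2)$-window inside a marked $s$-window. There are at most $12L$ such $(s/2)$-windows.

Call a cell *hot* if $X\ge-4s$ somewhere in it. This property does not depend on which cells are chosen. So w.o.p., in every $(s/2)$-window with at least $\lceil L/p\rceil$ hot cells, one of the rightmost $\lceil L/p\rceil$ hot cells is chosen. A chosen hot cell lying wholly above $\kappa$ marks its $(s/2)$-window. An unmarked $(s/2)$-window therefore has fewer than $\lceil L/p\rceil$ hot cells wholly above $\kappa$.

If $s\le c$, each counted piece is a hot cell, and all but at most one lie wholly above $\kappa$. If $s>c$, then by (1) the piece following a counted piece consists of hot cells wholly above $\kappa$. These are $s/c$ cells of the same window, unless the counted piece is one of the window's last two. In both cases the window contains at most $2+c\lceil L/p\rceil/(c\vee s)$ counted pieces. ∎

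**Theorem 1.** Suppose Assumption 1 holds with $m_0\ge N$. For any allocation of the p-values to the nodes, the two-round version costs $\tilde{\mathcal O}\big(m(N/m_0)^{1/3}\big)$ and the three-round version costs $\tilde{\mathcal O}\big(m(N/m_0)^{1/2}\big)$.

*Proof.* The number of bits is always polynomial in $m$, so we may assume that the sketches are accurate and that the conclusions of the lemmas hold.

In the two-round version, $X(k)\ge2s$ implies $\underline X(k)\ge0$ after round 1. Lemma 1, with $A=[m]$ and $2s$ in place of $s$, shows that round 2 requests at most $3L$ sketches. By (2), the total cost is $\tilde{\mathcal O}(N+m\sqrt N/s+s^2/\rho)$, which is the stated bound.

For three rounds, put $B=m\sqrt{N/m_0}$. Each of $N$, $N/p$, $\bar s$ and $\bar s\sqrt N/\rho$ is $\mathcal O(B)$. Round 1 has expected cost $\tilde{\mathcal O}(N+m\sqrt N/\bar s+pm)=\tilde{\mathcal O}(B)$.

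Round 2 requests $\tilde{\mathcal O}(1)$ sketches by Lemma 2(a). Their endpoints satisfy $|X|\le2\bar s$, so each costs $\tilde{\mathcal O}(N+s\sqrt N/\rho+\bar s)=\tilde{\mathcal O}(B)$.

In round 3, the endpoints of a sketch at scale $s$ exceed $\kappa$ and satisfy $|X|\le2s$. Such a sketch costs $\tilde{\mathcal O}(c\vee s)$, and Lemma 2(b) bounds the total by $\tilde{\mathcal O}(B)$. ∎

### D. Optimality

Let each node hold $n=m/N$ p-values, exactly $n_0$ of which are null, and put $\nu=n_0\vee1$. Let $B_r^*$ be the least cost of an $r$-round protocol that, under Assumption 1, succeeds with probability at least $0.9$ for all non-null values.

**Theorem 2.** Fix $\epsilon>0$. Uniformly over $N\ge2$ and $0\le n_0\le(1-\epsilon)n$,
$$B_1^*=\tilde\Theta(m),\qquad B_2^*=\tilde\Theta\big(m/\nu^{1/3}\big),\qquad B_r^*=\tilde\Theta\big(m/\nu^{1/2}\big)\quad(3\le r\le\infty).$$

The upper bounds follow from Theorem 1, or from sending every rank. The lower bounds are proved in Appendix B.

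**Corollary 1.** In the same setting, suppose a protocol succeeds with probability at least $1-(1-\alpha)/10$ under every PRDS law with uniform nulls. Then its worst-case cost over these laws is $\tilde\Omega(m)$, whatever the number of rounds.

*Proof.* Let all nulls equal one uniform variable. With constant non-nulls this law is PRDS. Condition on the common value exceeding $\alpha$. The error probability is then at most $0.1$, the cost grows by at most a factor $1/(1-\alpha)$, and no null has rank in $[m]$. Parts 1 and 2 of Appendix B apply with $\rho=0$ and $T=2$. ∎

## IV. Multihop Networks

On a connected graph, a sample $C(k)$ can be requested and summed along a spanning tree with $\mathcal O(\log m)$ bits per link. The following algorithm uses only such samples. Define pieces, windows and marks as in Section III-A, now with $c=1$ and $p=m_0^{-1/2}$.

1. **Sample.** Sample each rank independently with probability $p$, and compute $\kappa$ and the marks.
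2. **Refine.** In each marked $s$-window, sample the right endpoint of every $s$-piece.
3. **Resolve.** Let $k^+$ be the right endpoint of the $s(k)$-piece containing $k$. Sample every $k>\kappa$ with $C(k^+)\ge k$. Return the largest sampled $k$ with $X(k)\ge0$, or $0$ if there is none.

**Proposition 2.** This algorithm always returns $R$. Under Assumption 1 with $m_0\ge1$, the expected number of samples, and of bits per link, is $\tilde{\mathcal O}(m/\sqrt{m_0})$.

*Proof.* If $R>\kappa$, then $C(R^+)\ge C(R)\ge R$, so $R$ is sampled. By Lemma 2(a), the first two steps take $\tilde{\mathcal O}(pm+\bar s/\rho)$ samples in expectation. If step 3 samples $k$ and $s=s(k)$, then $k^+>\kappa$, $s(k^+)=s$ and $X(k^+)\ge-s$. By Lemma 2(b), that step takes $\tilde{\mathcal O}(1/p+\bar s+1/\rho)$ samples. ∎

This bound is optimal, up to logarithmic factors, for a link whose removal splits the nulls and the non-nulls evenly, provided $m_0\le(1-\epsilon)m$. To see this, apply Theorem 2 to the two sides.

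**Remark 1.** The iteration $k\mapsto C(k)$, started at $m$, also reaches $R$ [18]. Its step from $k>R$ has length $-X(k)$. By Lemma 1, w.o.p. it makes $\tilde{\mathcal O}(\min\{m/s,\,s/\rho\})$ steps of length in $(s/2,s]$. It therefore also uses $\tilde{\mathcal O}(m/\sqrt{m_0})$ samples, but needs a separate round for each.

## V. Conclusion

With a fixed fraction of independent nulls, the nodes can reproduce pooled BH by sending, on average, about $\sqrt n$ bits each. Three rounds are necessary and sufficient for this rate. We have not optimized the logarithmic factors, and we make no claim about performance at moderate $m$. The lower bounds concern exact recovery with worst-case non-nulls, so they are compatible with the much cheaper approximations of [3], [7].

## Appendix: Proofs

### A. Proof of Lemma 1

Take a Poisson process of intensity $m_0$ on $[0,1]$. In the definition of $X(k)$, replace the null count by $m_0$ minus the number of Poisson points above $\alpha k/m$. Conditioning on a total of $m_0$ points, an event of probability $\Omega(m_0^{-1/2})$, recovers the original model. It thus suffices to treat the Poisson model.

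Let $W$ be Poisson with mean $\mu=\rho\ell\ge Ls^2$. For $w\ge\mu(1-\frac1{4s})$,
$$\frac{\mathbb P(W=w+2s)}{\mathbb P(W=w)}\le\Big(1-\frac1{4s}\Big)^{-2s}\le2.$$
Since $2s\le\mu/(8s)$, the Poisson lower tail bound gives $\mathbb P\big(W<\mu(1-\frac1{4s})+2s\big)\le e^{-L/128}$. Hence, for every $x$,
$$\mathbb P(W\le x+2s)\le2\,\mathbb P(W\le x)+e^{-L/128}.\tag{3}$$

Write $I_j=((j-1)\ell,j\ell]$ and $Z_j=\max_{A\cap I_j}X$, with $\max\emptyset=-\infty$. Discard the at most two intervals that meet $[m]$ and have $(j+1)\ell>m$. Let $\mathcal G_j$ be generated by the points of rank above $(j+1)\ell$. It determines $Z_{j+2},Z_{j+4},\dots$.

Given $\mathcal G_j$ and the points with rank in $I_j$, the variable $Z_j$ is a constant minus the number of points with rank in $I_{j+1}$. By (3),
$$\mathbb P(-s\le Z_j<s\mid\mathcal G_j)\le\tfrac12\,\mathbb P(Z_j\ge-s\mid\mathcal G_j)+e^{-L/128}.$$

Scan the indices of one parity downward. Call $j$ a *hit* if $Z_j\ge s$, and a *near miss* if $-s\le Z_j<s$. Let $u_t$ be the probability of at least $t$ near misses before any hit. Multiply the last display by the indicator that exactly $t$ near misses and no hit precede $j$, take expectations, and sum over $j$. The resulting events on the right are disjoint, so $u_{t+1}\le u_t/2+me^{-L/128}$. Thus $u_L=e^{-\Omega(L)}$.

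Every interval meeting the set in the lemma was discarded, contains $k_A$, or is a near miss before any hit. There are w.o.p. at most $2L+3\le3L$ of these. ∎

### B. Lower Bounds in Theorem 2

Consider a protocol of cost $B$. Since $B\ge N$, we may assume $n\ge L^{20}$. Write $d_H$ for Hellinger distance and $d_{TV}$ for total variation distance. We use three facts.

**(F1)** ([19]; see [16, Lemma 2].) Suppose $K$ players with private randomness each hold one bit and communicate publicly. Let $\Pi_x$ be the law of the transcript on input $x\in\{0,1\}^K$, and let $\mathbf e_l$ be the $l$th unit vector. Then $d_H^2(\Pi_{\mathbf 0},\Pi_{\mathbf 1})=\mathcal O\big(\sum_ld_H^2(\Pi_{\mathbf 0},\Pi_{\mathbf e_l})\big)$.

**(F2)** (Kolmogorov–Rogozin [20].) Fix $t>0$ and let $\mathcal Q(W)=\sup_x\mathbb P(x\le W\le x+t)$. For independent $W_l$, we have $\mathcal Q(\sum_lW_l)=\mathcal O\big([\sum_l(1-\mathcal Q(W_l))]^{-1/2}\big)$.

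**(F3)** Let $Q_q$ be the law of the output $M$ of a channel with input $\xi\sim\mathrm{Bern}(q)$. For $q\in[\frac14,\frac34]$ and $q'\in[0,1]$, Bayes' rule and Pinsker's inequality give
$$\chi^2(Q_{q'}\|Q_q)=\frac{(q'-q)^2\,\mathbb E\big[(\mathbb P(\xi=1\mid M)-q)^2\big]}{q^2(1-q)^2}=\mathcal O\big((q'-q)^2I(\xi;M)\big).$$
The same bound follows for relative entropy, $d_H^2$ and $d_{TV}^2$.

#### 1) The hard instances

We make $K$ nodes *active*, where $K=N$ if $N\ge L^7$ and $K=2$ otherwise. In both cases $Kn=\tilde\Omega(m)$. Take positive integers $G,D,T$ with
$$T\ge2,\qquad GDTL^5\le n,\qquad\rho DL^4\le T,\tag{4}$$
and set
$$u=\lceil\sqrt K\rceil,\quad\Lambda=KL^4,\quad\eta=TuL^2,\quad\beta=TuL^3,\quad\gamma=3uL^3.$$

There are $G$ *groups*, each of $D$ *blocks*, each of $T$ *teeth*. Block $j\in[GD]$ belongs to group $g(j)=\lceil j/D\rceil$. Its tooth $y\in[T]$ is the rank $k_{jy}=\Lambda(2Tj+y)$. The instance will hide the group, the block and the tooth at which $X$ last reaches zero.

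Active node $i$ holds the following variables. The four families are independent of one another and of the nulls.

- A level $U_{(i)}$. It equals $U_1$ for $i\le K/2$ and $U_2$ otherwise, where $U_1,U_2$ are independent and uniform on $\{0,\dots,\lfloor\beta G/4\rfloor\}$.
- Bits $\xi_{ij}$. Independently in each group $g$, one uniformly chosen block $J_g$ is *planted*, and the others are *plain*. Given these choices, the columns $\xi_{\cdot j}$ are independent, with the laws specified below.
- Independent offsets $o_{ij}$, uniform on $[T]$.
- Independent uniform bits $z_{ijy}$.

If $K>2$, set $\delta=\gamma/K$ and $\omega=T$. The entries of a column are i.i.d., with law $\mathrm{Bern}(\frac{1-\delta}2)$ if it is plain and $\mathrm{Bern}(\frac{1+\delta}2)$ if it is planted. Here $\delta\le1/2$.

If $K=2$, set $\delta=1$ and $\omega=3\beta$. A plain column is uniform on $\{00,01,10\}$, and a planted column is $11$.

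In both cases $\delta^2=\mathcal O(L^6/K)$. Also, the planted-to-plain likelihood ratio $\lambda(\xi_{ij})$ of a single entry is at most $3$.

Let $v_i(j,y)=\omega\xi_{ij}+o_{ij}+Lz_{ijy}$, and let $\bar v$ be the mean of $\sum_iv_i(j,y)$ in a planted block. Define
$$a(j,y)=\big\lfloor(1-\rho-1/L)k_{jy}-\bar v-\beta(g(j)-1)-\gamma(y-1)\big\rfloor.$$
Divide $a(j,y)$ as evenly as possible among the active nodes, and divide each level in the same way among its holders. Node $i$ places non-nulls at the teeth so that their cumulative number at $k_{jy}$ is $v_i(j,y)$ plus its shares of $a(j,y)$ and $U_{(i)}$.

In addition, one non-null, called a *marker*, is placed at each multiple of $L$ up to $\bar k=4\Lambda GDT$. The markers are divided evenly among the active nodes. All remaining non-nulls equal $1$.

These placements are feasible. Within a block, a node's share of $a$ grows by $\Omega(L^4)$ per tooth, while $v_i$ changes by at most $L$. At the first tooth of a block, the share grows by $\Omega(TL^4)$, while $v_i=\mathcal O(TL^3)$. Each node uses $\mathcal O(GDTL^4)\le\epsilon n$ non-nulls, and $\bar k\le4m/L$.

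Let $w(k)$ be the number of nulls and markers of rank at most $k$, minus $(\rho+1/L)k$. By Bernstein's inequality, w.o.p.
$$w(k')-w(k)\le2L+\sqrt{L\rho(k'-k)}\qquad(0\le k\le k'\le m),\tag{5}$$
and the same bound holds for the absolute value when $k'\le\bar k$. Condition on nulls with this property.

The *stretch* of a tooth consists of the ranks from that tooth up to, but excluding, the next one. The last stretch ends at $m$. The *peak* $h(j,y)$ is the maximum of $X$ on the stretch. By (5),
$$h(j,y)=\sum_iv_i(j,y)-\bar v+U_1+U_2-\beta(g(j)-1)-\gamma(y-1)+w(k_{jy})+\mathcal O(L),\tag{6}$$
where the last term is non-random.

Let $w_g$ be the value of $w$ at the first tooth of group $g$, and put $b_g=U_1+U_2-\beta(g-1)+w_g$. By (4) and (5), $w$ varies by $o(\eta)$ over any $3\Lambda DT$ consecutive ranks in $[0,\bar k]$. Hence
$$|b_g-b_{g+1}-\beta|\le\eta,\qquad b_1\ge-\eta,\qquad b_G\le\beta.$$
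Let $g^*$ be the largest $g$ with $b_g\ge0$, or $1$ if there is none, and put $J=J_{g^*}$. Then $-\eta\le b_{g^*}\le\beta+\eta$. Since the level that node $i$ does not hold is uniform,
$$\mathbb P(g^*=g\mid U_{(i)})=\mathcal O(1/G),\qquad\mathbb P\big(\min_g|b_g|\le\eta\big)=\mathcal O(1/L).\tag{7}$$

By (6) and Hoeffding's inequality, w.o.p.
$$|h(j,y)-b_{g(j)}+\gamma(y-1)|\le\eta/2\ \text{ in planted blocks},$$
$$h(j,y)\le b_{g(j)}-3\beta+\eta/2\ \text{ in plain blocks}.$$
Since $\gamma(T-1)\ge3\beta/2$ and $L\le\eta/2$, the following holds with probability $1-o(1)$.

**(E)** The last tooth with a non-negative peak is $(J,y)$ for some $y<T$. This remains true if the bits $z$ of any one node are changed arbitrarily.

#### 2) Any number of rounds

Take $G=1$, $T=\lceil2\sqrt\nu\rceil$ and $D=\lfloor n/(TL^5)\rfloor$, which satisfy (4). Modify the instance so that, with probability $1/2$, no block is planted. In that case all peaks are negative w.o.p. So whether the marker at $k_{11}$ is rejected reveals whether a block is planted, with error at most $0.1+o(1)$.

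By Markov's inequality, we can fix the nulls, the protocol's coins and all variables $U,o,z$ so that this test has error at most $0.4$ and expected cost at most $3B$. Let $\Pi^j$ be the law of the transcript $\Pi$ when block $j$ is planted, and let $\Pi^0$ be its law when none is. The average of $d_{TV}(\Pi^0,\Pi^j)$ over $j$ is at least $0.2$, so
$$\sum_jd_H^2(\Pi^0,\Pi^j)=\Omega(D).$$
Information below is computed with no planted block. In particular, $H(\Pi)\le6B$.

If $K>2$, apply (F1) with player $l$'s bit selecting the bias of $\xi_{lj}$. With (F3), this gives $d_H^2(\Pi^0,\Pi^j)=\mathcal O\big(\delta^2\sum_lI(\xi_{lj};\Pi)\big)$.

If $K=2$, generate each plain column by choosing a uniform $E_j\in\{1,2\}$, drawing entry $E_j$ from $\mathrm{Bern}(2/3)$, and setting the other entry to $0$. Given $(E_{j'})_{j'\ne j}$, the players can generate all other columns privately. Let $\Pi_x$ be the resulting transcript law when column $j$ equals $x$. By (F3), $d_H^2(\Pi_{00},\Pi_{10})+d_H^2(\Pi_{00},\Pi_{01})$ has expectation $\mathcal O(I(\xi_{\cdot j};\Pi\mid E))$. Then (F1), the triangle inequality and convexity give the same bound for $d_H^2(\Pi^0,\Pi^j)$.

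In both cases the information terms sum to at most $H(\Pi)$, by independence. Thus $D=\mathcal O(\delta^2B)$, and
$$B=\Omega(KD/L^6)=\tilde\Omega(m/\sqrt\nu).$$

#### 3) One or two rounds: each node must describe the last tooth

Return to the instance of part 1, with the following parameters, which satisfy (4).

- For one round, take $G=D=1$ and $T=\lfloor n/L^5\rfloor$.
- For two rounds, take $G=T=\lceil2\nu^{1/3}\rceil$ and $D=\lfloor n/(T^2L^5)\rfloor\ge L$.

In the two-round case, suppose for contradiction that
$$B\le KGD/L^7.\tag{8}$$

By Markov's inequality, fix the coins and nulls obeying (5) so that the error is at most $0.4$ and $\sum_lB_l\le3B$. Here $B_l$ is the expected number of bits sent by node $l$. Inactive nodes now have constant inputs and can be ignored.

Fix an active node $i$. Let $\Gamma$ collect all variables of the instance other than $z_i$, and let $M_l$ be the first message of node $l$. Let $V=(U_{(i)},\xi_i,o_i)$, with $(M_l)_{l\ne i}$ appended in the two-round case. Then $V$ is a function of $\Gamma$. Everything that node $i$ sends is a function $\phi(z_i,V)$, and the announced threshold is a function of $(\phi,\Gamma)$.

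Put $\iota_{jy}(v)=I(z_{ijy};\phi(z_i,v))\in[0,1]$. Since the bits of $z_i$ are independent,
$$\mathbb E\sum_{j,y}\iota_{jy}(V)\le B_i.\tag{9}$$

Let $X^1,h^1,R^1$ be the values of $X,h,R$ when $z_i$ is replaced by all ones. Let $Y$ be the largest $y$ with $h^1(J,y)\ge0$, or $1$ if there is none. Let $k^\dagger$ be the largest multiple of $L$ not exceeding $R^1$. All of these are functions of $\Gamma$.

On (E), both $R^1$ and $k^\dagger$ lie in the stretch of $(J,Y)$. Also $X\le X^1$ everywhere. If $z_{iJY}=1$, then $X=X^1$ on this stretch, so $R=R^1\ge k^\dagger$. If $z_{iJY}=0$, then $X=X^1-L$ on the stretch. In that case $R\ge k^\dagger$ would give $X^1(R)\ge L$, and (1) would give $R^1\ge k^\dagger+L$, which is impossible.

Thus, on (E), BH rejects the marker at $k^\dagger$ exactly when $z_{iJY}=1$. This bit is uniform given $\Gamma$, and $(\phi,\Gamma)$ predicts it with error at most $0.4+o(1)$. By Fano's inequality, for an absolute constant $c_0>0$,
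$$\mathbb E\,\iota_{JY}(V)=I(z_{iJY};\phi\mid\Gamma)\ge c_0.\tag{10}$$

#### 4) The node cannot locate the tooth within the block

Let $\mathcal A$ be generated by $V$, the levels, the planted blocks, all bits $\xi$, and $(z_l)_{l\ne i}$. Put $W=\sum_{l\ne i}o_{lJ}$. We claim that the law of $W$ given $\mathcal A$ is, up to expected total variation $o(1)$, a law whose atoms are $\mathcal O(1/(Tu))$.

Given $\mathcal A$, the summands are independent, since each $M_l$ depends only on the variables of node $l$. With one round they are exactly uniform.

With two rounds, let $e_{lj}$ be the total variation distance between the uniform law and the law of $o_{lj}$ given $\mathcal A$. It depends only on $(U_{(l)},\xi_l,z_l,M_l)$. By Pinsker's inequality and independence of the offsets, $\sum_j\mathbb Ee_{lj}^2\le B_l$. Given all variables of node $l$, the probability that $J=j$ is
$$\mathbb P\big(g^*=g(j)\mid U_{(l)}\big)\,\frac{\lambda(\xi_{lj})}{\sum_{j':g(j')=g(j)}\lambda(\xi_{lj'})}.$$
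Since $D\ge L$, all these denominators are at least $D/2$ w.o.p. By (7), $\mathbb Ee_{lJ}^2=\mathcal O(B_l/(GD))+o(1)$. By (8), the average of this quantity over $l\ne i$ is $o(1)$.

In both cases, then, with probability $1-o(1)$ at least half of the summands are within $o(1)$ of uniform. Replace one of them by an exactly uniform variable. By (F2) with $t=T/4$, the sum of the other summands falls in any given interval of length $T$ with probability $\mathcal O(1/u)$. (For $K=2$ this is trivial.) Adding the uniform variable gives atoms $\mathcal O(1/(Tu))$, as claimed.

By (6), $h^1(J,y)-W$ is $\mathcal A$-measurable. By (5), (6) and Hoeffding's inequality, w.o.p.
$$h^1(J,y)-h^1(J,y+1)\le\gamma+\mathcal O(uL^{5/2})\le2\gamma\quad\text{for all }y<T.$$
Each event $\{h^1(J,y)\ge0>h^1(J,y+1)\}$ then confines $W$ to at most $2\gamma$ values. Combining the claim, (E) and (10), we obtain, for a constant $c_1$,
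$$\mathbb Ef_J(V)\ge c_0-o(1),\quad\text{where}\quad f_j(v)=\min\Big\{1,\frac{c_1L^3}T\sum_y\iota_{jy}(v)\Big\}.\tag{11}$$

With one round there is only one block, so (9) and (11) give $B_i=\Omega(T/L^3)$. Summing over the active nodes proves $B=\tilde\Omega(m)$.

#### 5) After one round, the node cannot locate the block

Condition on $U_1,U_2$, which fixes $g^*$. For a set $S$ of blocks, a subscript $S$ refers to the law in which exactly those blocks are planted. Let $Q_S(\cdot\mid\xi_i)$ be the conditional law of $(M_l)_{l\ne i}$. For $j\notin S$, define
$$\Delta(S,j)=\mathbb E_{S\cup\{j\}}\,d_{TV}\big(Q_{S\cup\{j\}}(\cdot\mid\xi_i),\,Q_S(\cdot\mid\xi_i)\big).$$
We claim that
$$\Delta(S,j)^2=\mathcal O\Big(\delta^2\sum_{l\ne i}I_S(\xi_{lj};M_l\mid\xi_i)\Big).\tag{12}$$

If $K>2$, the nodes are independent, and (12) follows from Pinsker's inequality, additivity of relative entropy and (F3).

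If $K=2$, then $\xi_{ij}=1$ under $\mathbb P_{S\cup\{j\}}$. The two laws being compared are those of $M_l$ with $\xi_{lj}=1$ and with $\xi_{lj}=0$, given the other entries of $\xi_i$. Under $\mathbb P_S$, the event $\xi_{ij}=0$ has probability $2/3$ and makes $\xi_{lj}$ uniform. Applying (F3) on this event gives (12).

The information terms for node $l$ depend on the levels only through $U_{(l)}$. Their sum over $j$ is at most $H_S(M_l)$, because the $\xi_{lj}$ are independent given $\xi_i$.

Now let $S=\{J_1,\dots,J_G\}$, and let $J'$ be uniform among the plain blocks of group $g^*$. By (7), the law of $J'$ given $(S,U_{(l)})$ has atoms $\mathcal O(1/(GD))$. Averaging (12) over the levels, $S$ and $J'$, and using (8), gives
$$\mathbb E\,\Delta(S,J')^2=\mathcal O\big(\delta^2B/(GD)\big)=\mathcal O(1/L).\tag{13}$$

Let $S'$ be $S$ with $J$ replaced by $J'$. The law of $\xi_i$ under $\mathbb P_{S\cup S'}$ has density $\lambda(\xi_{iJ'})$ relative to its law under $\mathbb P_S$. It has density $\lambda(\xi_{iJ})\le3$ relative to its law under $\mathbb P_{S'}$. Since $0\le f_J\le1$,
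$$\begin{aligned}\mathbb E_S[\lambda(\xi_{iJ'})f_J(V)]&\le\mathbb E_{S\cup S'}f_J(V)+\Delta(S,J')\\&\le3\,\mathbb E_{S'}f_J(V)+\Delta(S,J')+\Delta(S',J).\end{aligned}$$

Average this inequality over the levels, $S$ and $J'$. On the left, the average of $\lambda(\xi_{iJ'})$ over $J'$ is a mean of $D-1$ independent bounded variables with expectation one. So the left side becomes $\mathbb Ef_J(V)+\mathcal O(D^{-1/2})$. On the right, $(S',J)$ has the same law as $(S,J')$ given the levels. By (13) and (9),
$$\begin{aligned}\mathbb Ef_J(V)&\le3\,\mathbb Ef_{J'}(V)+o(1)\\&\le\frac3{D-1}\,\mathbb E\sum_jf_j(V)+o(1)=\mathcal O\Big(\frac{L^3B_i}{DT}\Big)+o(1).\end{aligned}$$

Together with (11), this gives $B_i=\Omega(DT/L^3)$ for every active node, so $B=\Omega(KDT/L^3)$. Since $G=T$, this contradicts (8). Therefore $B>KGD/L^7=\tilde\Omega(m/\nu^{1/3})$. ∎
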